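\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}^*}
\newcommand{\J}{\mathcal{J}^*}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\ind}{\mathbb{I}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{What Must Be Left in the Knapsacks: A Primal-Dual Characterization of the Leftover in Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for bandits with knapsacks (BwK) falls short of the linear programming (LP) benchmark in two ways: it plays sub-optimal arms, and it leaves resource in the binding knapsacks. We ask how much of this shortfall remains once learning is over. We introduce a vector-valued version of the LP that interpolates between the primal and the dual objective, and extract from it one number $\Gamma$. On every non-degenerate instance whose arms have comparable noise, the long-horizon gap between the LP and the optimal dynamic policy equals $\Gamma$, up to logarithmic factors and an additive rounding term. A learning algorithm attains this value after its identification phase. The number $\Gamma$ does not depend on how close the budgets are to degeneracy. With no assumption on the noise, we reduce the leftover to $\tilde O(d/\sigma)$, where $d$ is the number of knapsacks and $\sigma$ is the least singular value of the optimal basis, and we show that this rate is optimal. For a random consumption matrix the gap is $\tilde\Theta(\sqrt d)$, where the earlier bound is at least $d^6$.
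\end{abstract}

\section{Introduction}

In the \textit{bandits with knapsacks} (BwK) problem \citep{bks}, each play of an arm yields a random reward and consumes random amounts of $d$ resources. The process ends when one resource runs out. Performance is usually analyzed through a linear program (LP) in which all outcomes are replaced by their means. \citet{lsy} observed that the loss against this LP splits into a term for the arms and a term for the knapsacks. Sub-optimal plays are charged their reduced costs, and leftover resource is charged its dual price.

The first term is the familiar cost of exploration. Much less is understood about the second. To make it small, an algorithm must bring all binding knapsacks to zero at nearly the same moment, although it sees each consumption only after committing to the play. Several works show that the leftover can be kept bounded in the horizon $T$ when the LP is non-degenerate \citep{fj,lsy,kk}. The bound of \citet[Proposition 4]{lsy} for each binding knapsack is
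\begin{equation}\label{old}
O\left(\frac{d^3}{b\min\{\chi^2,\delta^2\}\min\{1,\sigma^2\}}\right).
\end{equation}
Here $b$ is the budget per period, $\chi$ is the smallest share of an optimal arm, $\delta$ is their sub-optimality measure, and $\sigma$ is the least singular value of the optimal basis. These results are upper bounds only. They do not answer the following question: \emph{on a given instance, what does it cost to empty the knapsacks?}

We answer it with a primal-dual construction. A fluctuation in consumption can be cancelled by changing the plays of the optimal arms, which costs nothing but takes time. It can also be absorbed by safety stock in the knapsacks, which takes no time but is paid for at the dual prices. A second-order cone program describes all mixtures of the two remedies, and its value at the hardest time scale is a number $\Gamma$. If the arms have comparable noise, then every policy loses $\tilde\Omega(\Gamma)$, and a loss of $\tilde O(\Gamma)$ is attainable, both up to an additive term due to the discreteness of the plays (Proposition~\ref{main}). The hidden factors are polylogarithmic in the dimensions and in $1/\sigma$, and they do not involve $T$. We know of no earlier instance-wise characterization of this loss.

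Our algorithm keeps the identification phase of \citet{lsy} and replaces their second phase. It first steers the knapsacks to a state chosen for the purpose of finishing, and then runs a few shrinking epochs with precomputed linear feedback. A simpler variant needs no assumption on the noise and improves \eqref{old} to $\tilde O(d/\sigma)$, which is optimal. A detailed comparison follows the statements in Section~\ref{compare}.

\textbf{Other related literature:} \citet{ss} study when logarithmic regret is possible in BwK. Bounded loss through re-solving is well developed for models in which a request is seen before the decision \citep{jk,bw,vagl}. For dynamic matching, \citet{kag} show that the best regret achievable at all times simultaneously scales as the inverse of the distance to degeneracy. Our loss is assessed only at termination, and that distance drops out. The feedback rules below are affine decision rules in the sense of \citet{bggn}. Our lower bound extracts the linear part of an arbitrary policy, an idea taken from the theory of $K$-convexity \citep{pisier}, and our cone program resembles a $K$-functional from interpolation theory \citep{bl}.

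\section{Model and Setup}

There are $m$ arms, $d$ knapsacks, and a known horizon $T$. Playing arm $i_t$ at time $t$ yields a reward $r_t\in[0,1]$ and a consumption $\bm C_t\in[0,1]^d$, drawn afresh from a distribution attached to the arm. The means for arm $i$ are $\mu_i$ and $\bm c_i$, and $\bm C=(\bm c_1,\dots,\bm c_m)$. The capacity is $\bm B=T\bm b$ for a fixed $\bm b\in(0,1]^d$, and $b=\min_j b_j$. The first knapsack is time, so $b_1=C_{1,t}=1$. One arm is a null arm, which earns nothing and consumes only time. We allow a policy to quit, which earns the same as playing the null arm to the end.

A play that overdraws a knapsack earns nothing and ends the process. Let $\tau$ be the number of completed plays and $\bar\tau\in\{\tau,\tau+1\}$ the number of attempted plays. Then $\bar\tau\le T$ is a stopping time. Write $\bm B^{(t)}=\bm B-\sum_{u\le t}\bm C_u$, and let $n_i(t)$ count the plays of arm $i$ up to time $t$. The benchmark and the loss of a policy $\pi$ are
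\begin{equation}\label{lp}
\LP\coloneqq\max\{\bm\mu^\top\bm x:\ \bm C\bm x\le\bm B,\ \bm x\ge\bm0\},
\qquad
\Loss_T^\pi\coloneqq\LP-\E\Big[\sum_{t=1}^{\tau}r_t\Big].
\end{equation}
Let $\OPT$ be the value of the best policy that knows the distributions. The least possible loss is then $\LP-\OPT$.

Let $\bm x^*$ solve the LP, let $\I$ be its support, and let $\J$ be the set of binding knapsacks. We use the non-degeneracy assumption of \citet{lsy} throughout.

\begin{assumption}\label{nondeg}
The solution $\bm x^*$ is unique, and $|\I|=|\J|\eqqcolon\ell$.
\end{assumption}

It follows that $\bm C_*\coloneqq\bm C_{\J,\I}$ is invertible and that the dual solution $\bm y$ is unique. By strict complementarity, $y_j>0$ exactly when $j\in\J$. Time is binding, since otherwise null plays could be added to $\bm x^*$. The reduced costs $\Delta_i=\bm y^\top\bm c_i-\mu_i$ are non-negative and vanish on $\I$. Define
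\[
\sigma\coloneqq\sigma_{\min}(\bm C_*),\quad
\chi\coloneqq\min_{i\in\I}\frac{x_i^*}{T},\quad
Y\coloneqq\max\{1,\|\bm y\|_1\},\quad
L\coloneqq\log\big(2(m+d)(1+1/\sigma)\big).
\]
None of these depends on $T$. Note that $\sigma\le\sqrt\ell$ and $Y\le1/b$.

The instance-wise results also need a description of the noise.

\begin{assumption}\label{noise}
There are a positive semidefinite matrix $\bm\Sigma$ and a number $\kappa\ge1$ such that, for every arm $i$ and every $\bm u\in\R^d$ supported on $\J$,
\begin{itemize}
\item[(a)] $\E[\exp(\bm u^\top(\bm C_t-\bm c_i))\mid i_t=i]\le\exp(\mu_i\,\bm u^\top\bm\Sigma\bm u/2)$;
\item[(b)] $\mathrm{Var}(\bm u^\top\bm C_t\mid i_t=i)\ge\mu_i\,\bm u^\top\bm\Sigma\bm u/\kappa$.
\end{itemize}
\end{assumption}

Thus $\bm\Sigma$ is the noise incurred per unit of reward, up to the factor $\kappa$. It may be singular or badly conditioned, and resources may be correlated. The null arm satisfies both parts. Suppose, for example, that every other arm has $\mu_i\ge1/2$ and consumes independent Bernoulli amounts of resources $2,\dots,d$ with means in $[1/4,3/4]$. Then we can take $\bm\Sigma=\frac12\mathrm{diag}(0,1,\dots,1)$ and $\kappa=3$. Our upper bound uses only part (a), and the algorithm receives $\bm\Sigma$ as its sub-Gaussian parameter.

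We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only. The symbol $o(\cdot)$ and the word ``bounded'' refer to $T\to\infty$ with the instance fixed.

\section{A Primal-dual Measure of the Leftover}

In this section, we put arms and knapsacks on the same footing and define $\Gamma$. From now on, vectors indexed by knapsacks are restricted to $\J$ unless we say otherwise.

\subsection{Arms and Knapsacks as Columns}

We start from Proposition 1 of \citet{lsy}, written as an identity that accounts for the last play.

\begin{lemma}\label{decomp}
For every policy,
$\Loss_T^\pi=\E\big[\bm y^\top\bm B^{(\bar\tau)}+\sum_i\Delta_in_i(\bar\tau)\big]+\E\big[r_{\bar\tau}\ind\{\bar\tau>\tau\}\big]$.
\end{lemma}

In this identity, a unit left in knapsack $j$ acts like a play of an arm that consumes $\bm e_j$ and earns nothing. We therefore work with the set of \emph{columns} $\mathcal K=[m]\sqcup\J$, where
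\[
(\bm a_k,\mu_k,\Delta_k)=
\begin{cases}(\bm c_i,\ \mu_i,\ \Delta_i)&\text{if $k$ is arm $i$},\\
(\bm e_j,\ 0,\ y_j)&\text{if $k$ is knapsack $j$}.\end{cases}
\]
Every column satisfies $\bm y^\top\bm a_k=\mu_k+\Delta_k$. Its dual value splits into a part that is earned and a part that is wasted.

\subsection{A Vector-Valued LP}

Factor $\bm\Sigma_{\J,\J}=\bm H\bm H^\top$, where $\bm H\in\R^{\ell\times\ell_0}$ has full column rank. For $\epsilon>0$, define
\begin{equation}\label{phi}
\Phi(\epsilon)\coloneqq\min_{\bm v_k\in\R^{\ell_0}}\ \sum_{k\in\mathcal K}(\epsilon\mu_k+\Delta_k)\|\bm v_k\|
\quad\text{s.t.}\quad\sum_{k\in\mathcal K}\bm a_k\bm v_k^\top=\bm H.
\end{equation}
Our measure is
\[
\Gamma\coloneqq\sup_{\epsilon>0}\frac{\Phi(\epsilon)^2}{\epsilon}.
\]
It does not depend on the choice of $\bm H$. If $\ell_0=0$, we set $\Gamma=0$ and read every $\bm v_k$ as zero.

The definition has the following interpretation. While $s$ units of reward are earned, consumption deviates from its mean by $\bm H\bm Z$, where each entry of $\bm Z$ has size about $\sqrt s$. A feasible solution of \eqref{phi} is a rule for cancelling the deviation: reduce the use of column $k$ by $\bm v_k^\top\bm Z$. Uses cannot be negative, so a cushion of about $\sqrt s\|\bm v_k\|$ must be scheduled in advance. The cushions have to fit into the rest of the process, which requires $\sqrt s\sum_k\mu_k\|\bm v_k\|\lesssim s$. They waste $\sqrt s\sum_k\Delta_k\|\bm v_k\|$. The parameter $\epsilon$ is a multiplier for this constraint, and the supremum selects the hardest scale $s$.

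On the dual side, each knapsack receives a vector of prices. Taking a trace in the constraint of \eqref{phi} gives
\begin{equation}\label{dual}
\Phi(\epsilon)\ge\mathrm{tr}(\bm\Lambda\bm H)\quad\text{whenever}\quad
\|\bm\Lambda\bm a_k\|\le\epsilon\mu_k+\Delta_k\ \text{ for all }k\in\mathcal K.
\end{equation}

\subsection{Basic Properties of the Measure}

Let $\bm F=\mathrm{diag}(\bm\mu_{\I})\bm C_*^{-1}\bm H$ and $\bm F'=\mathrm{diag}(\bm y)\bm H$. They express the noise in units of the primal and the dual objective. Let $P$ and $D$ be the sums of the Euclidean norms of the rows of $\bm F$ and $\bm F'$, respectively.

\begin{lemma}\label{props}
We have $D^2\le\Gamma\le PD$, and the supremum defining $\Gamma$ can be restricted to $\epsilon\le1$. If $\phi_1\ge\phi_2\ge\cdots$ are the singular values of $\bm F$, then also
\[
\Gamma\le6\,\ell\,\|\bm F'\|\,\max_p\,p\,\phi_p .
\]
\end{lemma}

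The bound $PD$ comes from using only arms or only knapsacks. The spectral bound assigns the directions that are hard to control to the knapsacks and the other directions to the arms.

\textbf{Remark.} The budget vector does not appear in \eqref{phi}. Hence $\Gamma$ is the same for all budgets with the same optimal basis, however small $\chi$ or the slack of a non-binding knapsack may be.

\section{Two-Phase Algorithm}

Phase I of Algorithm~\ref{alg} finds $\I$ and $\J$ and estimates the means. It uses Proposition 3 of \citet{lsy}: for large $T$, with probability at least $1-4md/T^2$, their identification procedure returns both sets after $O(\log T/(b^2\delta^2))$ plays of each arm. Here $\delta>0$ is their sub-optimality measure, computed after scaling all capacities to $bT$.

Hats denote estimates. Let $\hat{\bm A}=(\hat{\bm a}_k)_{k\in\mathcal K}$, $\hat\sigma=\sigma_{\min}(\hat{\bm C}_*)$, $\hat{\bm y}=\hat{\bm C}_*^{-\top}\hat{\bm\mu}_{\I}$ and $\hat\Delta_k=(\hat{\bm y}^\top\hat{\bm a}_k-\hat\mu_k)^+$. The parameters of Phase II are
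\begin{gather*}
U=2(m+d)(1+1/\hat\sigma),\qquad \beta=8\sqrt{\log U},\qquad \alpha=\ell/\hat\sigma^2,\qquad q_*=800\,\alpha\log U,\\
h=\sqrt{(\ell+1)\log(4\ell+4)},\qquad s_f=2^{-f}\cdot8\ell q_*,\qquad K=\min\{f\ge0:s_f<4h\}.
\end{gather*}

Phase II has two parts. The \emph{descent} sets aside a reserve $\bm R$ and spends almost everything else on the optimal arms. It drives the remaining planned plays toward a multiple of a vector $\bm w$, which gives more room to the arms whose plans fluctuate more. For $i,i'\in\I$, let $\hat S_{ii'}$ be the empirical variance of $(\hat{\bm C}_*^{-1}\bm C_t)_i$ under arm $i'$. We take
\[
\bm w=\sum_{p\ge0}\big(2\hat{\bm S}/\alpha\big)^p\bm1 .
\]

The \emph{landing} consists of $K$ epochs. Each epoch cancels the noise of the one before it. For $f=0,\dots,K-1$, let $(\bm v_k^f)_{k\in\mathcal K}$ solve
\begin{equation}\label{socp}
\min\ \sum_k\hat\Delta_k\|\bm v_k\|\quad\text{s.t.}\quad
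\sum_k\hat{\bm a}_k\bm v_k^\top=\bm H,\qquad
\sum_k\hat\mu_k\|\bm v_k\|\le\frac{\sqrt{s_f}}{8\beta}.
\end{equation}
The cushions and the reserves are
\[
g_k^f=\beta\sqrt{s_f}\,\|\bm v_k^f\|,\qquad
\bm R^f=\sum_{f'=f}^{K-1}\big(\hat{\bm A}\bm g^{f'}+(h+1)\bm1\big),\qquad \bm R=\bm R^0 .
\]
Fractional plans are turned into plays by standard randomized rounding \citep{rt}.

\begin{lemma}\label{round}
For $\bm M\in[0,1]^{(\ell+1)\times m}$ and $\bm x\in\R_+^m$, there is $\bm n\in\mathbb Z_+^m$, supported within the support of $\bm x$, with $\|\bm M(\bm n-\bm x)\|_\infty\le h$.
\end{lemma}

We always apply the lemma to the matrix whose $i$-th column is $(\hat{\bm a}_i,\hat\mu_i)$. Below, $\bm H^+$ is the pseudo-inverse of $\bm H$. The algorithm quits whenever a step is undefined.

\begin{algorithm}[ht!]
\caption{Descent and Landing for BwK}\label{alg}
\begin{algorithmic}[1]
\State Input: $\bm B$, $T$, $\bm\Sigma$
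\State \textbf{Phase I: identification and estimation}
\State Obtain $\I$ and $\J$ by Phase I of \citet{lsy}
\State Play every arm $\lceil\log T\rceil$ times and every arm in $\I$ another $\lceil\sqrt T\rceil$ times
\State Form the estimates from the plays of the preceding line, and compute $\bm w$, $\bm v_k^f$, $\bm g^f$, $\bm R$
\State \textbf{Phase II(a): descent} (throughout, $\bm z$ is the current value of $\hat{\bm C}_*^{-1}(\bm B^{(t)}-\bm R)$)
\For{each level $q=2^pq_*\le T/\log T$ with integer $p\ge0$, in decreasing order}
\State Set $n_i=\lfloor z_i-qw_i\rfloor$ for all $i\in\I$, then play each arm $i$ exactly $n_i$ times
\State Quit unless $q\bm w/2\le\bm z\le3q\bm w/2$
\EndFor
\State \textbf{Phase II(b): landing}
\State Let $\bm x^0\in\R^{\mathcal K}$ equal $\bm z$ on the optimal arms and zero elsewhere
\For{$f=0,\dots,K-1$}
\State Round the arm entries of $\bm x^f$ to $\bm n^f$ and play each arm $i$ exactly $n_i^f$ times
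\State Let $\hat{\bm G}$ be the consumption of this epoch minus $\sum_in_i^f\hat{\bm a}_i$
\State Set $x_k^{f+1}=g_k^f-(\bm v_k^f)^\top\bm H^+\hat{\bm G}$ for all $k$, and quit unless $\bm0\le\bm x^{f+1}\le2\bm g^f$
\EndFor
\State Quit
\end{algorithmic}
\end{algorithm}

If the distributions are known, we skip Phase I and use the true values as estimates. Note that the landing may play sub-optimal arms on purpose, because such an arm can be a cheaper correction than safety stock.

\section{Loss Analysis}

We first bound the loss of Algorithm~\ref{alg}, and then the loss of an arbitrary policy.

\subsection{Upper Bound for Algorithm \ref{alg}}

Let $n_i^{\mathrm I}$ count the plays of arm $i$ in Phase I. The waste of Phase II is
\[
W_{\mathrm{II}}\coloneqq\bm y^\top\bm B^{(\tau)}+\sum_i\Delta_i\big(n_i(\bar\tau)-n_i^{\mathrm I}\big).
\]
By Lemma~\ref{decomp}, the loss is at most $\sum_i\Delta_i\E[n_i^{\mathrm I}]+\E[W_{\mathrm{II}}]+1$. The first term is the logarithmic cost of identification, and it is absent when the distributions are known.

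\begin{proposition}\label{upper}
Under Assumptions \ref{nondeg} and \ref{noise}(a), Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\E[W_{\mathrm{II}}]=O\big(L^2(\Gamma+Y\sqrt\ell)\big).
\]
\end{proposition}

A successful descent wastes nothing. In epoch $f$ of the landing, the solution of \eqref{phi} with $\epsilon$ of order $\beta^2\Gamma/s_f$ fits into the next epoch and wastes $O(\beta^2\Gamma)$, whatever the value of $s_f$. There are $O(L)$ epochs, and $\beta^2=O(L)$.

\subsection{Lower Bound for All Policies}

\begin{proposition}\label{lower}
Under Assumptions \ref{nondeg} and \ref{noise}, for every $T$, every $\epsilon\in(0,1]$ and every policy $\pi$, even one that knows the distributions,
\[
\Loss_T^\pi+2Y\ \ge\ \min\left\{\frac{\epsilon\,\LP}{2^{15}\kappa^2},\ \frac{\Phi(\epsilon)^2/\epsilon}{2^{27}\kappa^4\log(2m+2d)}\right\}.
\]
\end{proposition}

For the proof, we wait until the remaining resources are worth about $s$. We then regress the later use of each column on the later noise. Because resources are conserved, the regression coefficients, with their signs reversed, are feasible for \eqref{phi}. Because uses are non-negative, a large coefficient forces a large use. So any policy with small loss yields a cheap solution of \eqref{phi}, no matter how non-linear the policy is.

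\subsection{The Characterization and Its Consequences}\label{compare}

Combining the two bounds gives our main result.

\begin{proposition}\label{main}
There are absolute constants $c_1,c_2>0$ such that every instance satisfying Assumptions \ref{nondeg} and \ref{noise} obeys
\[
\frac{c_1\,\Gamma}{\kappa^4\log(2m+2d)}-2Y\le\liminf_{T\to\infty}(\LP-\OPT)\le\limsup_{T\to\infty}(\LP-\OPT)\le c_2L^2\big(\Gamma+Y\sqrt\ell\big).
\]
\end{proposition}

Some additive term is needed on the right. With deterministic consumption we have $\Gamma=0$, but the LP can still have an integrality gap.

The descent also gives a bound under exactly the hypotheses of \eqref{old}. Consider the \emph{one-epoch variant} of Algorithm~\ref{alg}. It uses the reserve $\bm R=(h+1+\beta\sqrt{s_0})\bm1$, and after the descent it rounds $\bm z$, plays the result, and quits. It does not need $\bm\Sigma$.

\begin{proposition}\label{worst}
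Under Assumption \ref{nondeg} alone, the one-epoch variant plays only the identified optimal arms in Phase II, and for every $j\in\J$,
\[
\limsup_{T\to\infty}\E\big[B_j^{(\tau)}\big]=O(L\ell/\sigma).
\]
\end{proposition}

To see what these results say in concrete cases, consider the following \emph{Bernoulli instances}. There are $d\ge2$ arms besides the null arm. Arm $i$ consumes independent Bernoulli amounts of resources $j=2,\dots,d$, with means $c_{ji}\in[1/4,3/4]$, and the resulting $d\times d$ matrix $\bm C_*$ is invertible. We set
\[
\bm y=\Big(\frac12,\frac1{2(d-1)},\dots,\frac1{2(d-1)}\Big)^\top,\qquad\mu_i=\bm y^\top\bm c_i,\qquad\bm b=\bm C_*\bm p,
\]
where $\bm p$ is any probability vector with positive entries. By complementary slackness, Assumption~\ref{nondeg} holds with $\bm x^*=T\bm p$, dual solution $\bm y$, and $Y=1$. Assumption~\ref{noise} holds with $\kappa=3$ and the matrix $\bm\Sigma$ given after it.

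\begin{proposition}\label{examples}
Every Bernoulli instance has $\Gamma\ge\sqrt{d-1}/8$, so the upper bound of Proposition~\ref{main} is $O(L^2\Gamma)$ on this family. Moreover:
\begin{itemize}
\item[(a)] For every $d\ge3$ and $\sigma\in(0,1/5]$, some Bernoulli instance with least singular value $\sigma$ has $\Gamma\ge(d-1)/(32\sigma)$. On it, $\liminf_T(\LP-\OPT)\ge\Omega\big(d/(\sigma\log d)\big)-2$.
\item[(b)] Let $d$ be large, and draw the $c_{ji}$ with $j\ge2$ independently and uniformly from $\{1/4,3/4\}$. With probability at least $0.99$, the matrix is invertible and $\Gamma=\Theta(\sqrt d)$, and for every $\bm p$ and all large $T$,
\[
\Omega\big(\sqrt d/\log d\big)\le\LP-\OPT\le O\big(\sqrt d\log^2d\big).
\]
\item[(c)] Let $d=2$, $(c_{21},c_{22})=(1/4,3/4)$ and $\bm p=(1-\chi,\chi)$, with $\chi$ small. Then $\limsup_T(\LP-\OPT)=O(1)$. Consider the policy that re-solves the LP over $\I$ in every period, with the true means and the remaining capacity, and samples from the normalized solution. It has $\liminf_T\Loss_T^\pi=\Omega(1/\chi)$.
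\end{itemize}
\end{proposition}

We now compare with earlier bounds. Relative to \eqref{old}, Proposition~\ref{worst} removes $b$, $\chi$ and $\delta$, and it is linear in both $d$ and $1/\sigma$ up to the factor $L$. Part (a) shows that the resulting loss is optimal up to logarithmic factors. The leftover bound of \citet{kk}, proved in a model that also allows replenishment, is of order at least $(d/(\sigma\chi))^4$. The general bound of \citet{fj} is exponential in the dimensions.

Part (b) shows that a typical instance is far easier than the worst case. Since $\chi\le1/d$ there, the knapsack term in the regret bound of \citet[Proposition 5]{lsy} is at least of order $d^6$. The true gap is $\sqrt d$ up to logarithmic factors.

Part (c) concerns Phase II of \citet{lsy}, run with exact means. It shows that this rule has a real dependence on $\chi$, while the optimal loss has none. The difficulty of frequent re-solving near degeneracy is known from network revenue management \citep{bw}. In our setting the cause is that re-solving tries to preserve the initial proportions of the budgets, whereas the descent changes them at no cost.

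\section{Conclusion}

The cost of emptying the knapsacks is governed by one convex program in which arms and knapsacks enter as columns of the same kind. Its solutions give a near-optimal algorithm, and its dual gives lower bounds for all policies.

The results have three limits. They concern the loss against the LP after identification, and they do not improve the logarithmic cost of identification itself. They describe long horizons, and the horizon at which the upper bounds take effect does depend on $\chi$ and $\delta$. Finally, the instance-wise bounds match only when $\kappa$ is moderate. We leave open the right measure for arms with very different noise, where a policy could also gain by using the noisy arms first.

\appendix

\section{Proofs for Sections 3 and 4}

\subsection{Proof of Lemma \ref{decomp}}
\begin{proof}
The variables $r_t-\bm y^\top\bm C_t+\Delta_{i_t}$ are martingale differences. Sum them up to the stopping time $\bar\tau\le T$ and use $\LP=\bm y^\top\bm B$. The last term of the identity is the reward forfeited on an overdraft.
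\end{proof}

\subsection{Proof of Lemma \ref{props}}
\begin{proof}
We may assume $\ell_0\ge1$. Let $\bm\Pi$ be an orthogonal projection on $\R^{\ell_0}$. Assign the rows of $\bm C_*^{-1}\bm H(\bm I-\bm\Pi)$ to the optimal arms, the rows of $\bm H\bm\Pi$ to the knapsacks, and zero to the other arms. This is feasible for \eqref{phi}. The choices $\bm\Pi=\bm0$ and $\bm\Pi=\bm I$ give $\Phi(\epsilon)\le\epsilon P$ and $\Phi(\epsilon)\le D$. Hence $\Gamma\le PD$.

Since $\bm a_k\ge\bm0$, the triangle inequality shows that every feasible solution has
\[
\sum_k(\mu_k+\Delta_k)\|\bm v_k\|=\sum_jy_j\sum_ka_{jk}\|\bm v_k\|\ge\sum_jy_j\|\bm H_{j,\cdot}\|=D.
\]
So $\Phi(\epsilon)=D$ for $\epsilon\ge1$. This gives $\Gamma\ge D^2$ and the restriction to $\epsilon\le1$.

Finally, put $\phi=\max_pp\phi_p$ and $\nu=\|\bm F'\|$. Let $\bm\Pi$ project onto the top $p=\min\{\ell_0,\lfloor\epsilon\phi/\nu\rfloor\}$ right singular vectors of $\bm F$. Then $\|\bm F'\bm\Pi\|_F^2\le\nu^2p\le\epsilon\phi\nu$. If $p=\ell_0$, then $\bm F(\bm I-\bm\Pi)=\bm0$. Otherwise,
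\[
\|\bm F(\bm I-\bm\Pi)\|_F^2\le\sum_{p'>p}\frac{\phi^2}{p'^2}\le\frac{2\phi^2}{p+1}\le\frac{2\phi\nu}{\epsilon}.
\]
Cauchy--Schwarz over the $\ell$ rows gives $\Phi(\epsilon)\le(1+\sqrt2)\sqrt{\ell\epsilon\phi\nu}$, and $(1+\sqrt2)^2<6$.
\end{proof}

\subsection{Proof of Lemma \ref{round}}
\begin{proof}
By Carath\'eodory's theorem for cones, there is $\bm x'\ge\bm0$ with $\bm M\bm x'=\bm M\bm x$ that has at most $\ell+1$ non-zero entries, all in the support of $\bm x$. Round these entries to adjacent integers, independently and without bias. By Hoeffding's inequality, each row has error above $h$ with probability at most $2e^{-2h^2/(\ell+1)}=2(4\ell+4)^{-2}$. Hence all rows are within $h$ with probability at least $1/2$.
\end{proof}

\section{Analysis of Algorithm \ref{alg}}

Throughout this section $T$ is large. Let $\mathcal G$ be the event that the identification succeeds within its stated number of plays, and that all first and second empirical moments of the optimal arms are within $T^{-1/5}$ of the truth. Let $\mathcal G'\subset\mathcal G$ also require the empirical means of all arms to be within $(\log T)^{-1/4}$. By Hoeffding's inequality,
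\[
\prob(\mathcal G)=1-o(1/T),\qquad\prob(\mathcal G')=1-o(1).
\]
When the distributions are known, we take both events to be certain.

We condition on an outcome of Phase I in $\mathcal G$, or in $\mathcal G'$ where stated. All $o(\cdot)$ terms are uniform over these outcomes. On $\mathcal G$ we have $\hat\sigma=\sigma+o(1)$ and $\hat{\bm y}=\bm y+o(1)$. The scalar parameters are therefore bounded, and
\[
U\ge4,\quad\log U=O(L),\quad\alpha\ge1,\quad q_*\ge800,\quad4h\le s_0=O(U^3),\quad1\le K=O(\log U).
\]

When we analyze a batch of plays, we draw all its outcomes even if an overdraft interrupts it. Consumption is non-negative, so no overdraft occurs if the capacity after the whole batch is non-negative.

\subsection{Analysis of the Descent}

\begin{lemma}\label{descent}
Suppose that $\bm R\ge\bm0$ is determined by Phase I and is bounded on $\mathcal G$. Conditionally on any outcome in $\mathcal G$, there is an event $\mathcal F$, determined by the draws of the descent, with
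\[
\prob(\mathcal F)=O(U^{-9}),\qquad\E\big[\ind_{\mathcal F}(B_j^{(\tau)}-R_j)^+\big]=O(1)\quad\text{for all }j\in\J.
\]
Outside $\mathcal F$, the descent is completed with capacity $\bm R+\hat{\bm C}_*\bm z$, where $\bm z\ge\bm0$ and $\|\bm z\|_1\le s_0/2$, and no non-binding knapsack can be overdrawn afterwards.
\end{lemma}

\begin{proof}
An empirical covariance matrix of vectors in $[0,1]^\ell$ has trace at most $\ell/4$. Hence each column of $\hat{\bm S}$ sums to at most $\alpha/4$. The series for $\bm w$ therefore converges, and
\[
\bm w\ge\bm1,\qquad\|\bm w\|_1\le2\ell,\qquad\hat{\bm S}\bm w\le\alpha\bm w/2 .
\]
Let $S_{ii'}$ be the true variance of $(\hat{\bm C}_*^{-1}\bm C_t)_i$ under arm $i'$. Since $\bm S=\hat{\bm S}+o(1)$, we have $\bm S\bm w\le\alpha\bm w$.

At level $q$, let $\bm G$ be the consumption of the batch minus its mean $\bm C_*\bm n$. The new value $\bm z'$ of $\bm z$ satisfies
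\begin{equation}\label{step}
\bm z'-q\bm w=(\bm z-q\bm w-\bm n)-\hat{\bm C}_*^{-1}(\bm C_*-\hat{\bm C}_*)\bm n-\hat{\bm C}_*^{-1}\bm G .
\end{equation}
The first term on the right has entries in $[0,1]$. If $\bm z'$ passes the test, then the capacity $\bm R+\hat{\bm C}_*\bm z'$ is non-negative, so no binding knapsack was overdrawn.

\paragraph{The first level.} Phase I lasts $o(T)$ periods, and $T/(2\log T)\le q\le T/\log T$. So $\bm n=\bm x^*_{\I}+o(T)\ge\bm0$. The second term of \eqref{step} is at most a bounded multiple of $T^{4/5}$. With probability $1-o(1/T)$, the consumption of each of the $d$ resources is within $T^{2/3}$ of its mean. We put the opposite event into $\mathcal F$. Outside it, the test is passed, and the total consumption so far is $\bm C\bm x^*+o(T)$ in all $d$ coordinates. Only $o(T)$ periods then remain, while each non-binding knapsack holds an amount linear in $T$. These knapsacks can no longer be overdrawn.

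\paragraph{Later levels.} Let $q=2^pq_*$, and suppose that the test at level $2q$ was passed. Then $q\bm w\le\bm z\le3q\bm w$, so $\bm0\le\bm n\le2q\bm w$. The first two terms of \eqref{step} contribute at most $1+o(1)q\le qw_i/4$ to entry $i$. The entry $(\hat{\bm C}_*^{-1}\bm G)_i$ is a sum of independent centered variables of size at most $\sqrt\alpha\le\alpha$. Its variance is $(\bm S\bm n)_i\le2q\alpha w_i$. By Bernstein's inequality,
\[
\prob\Big(|(\hat{\bm C}_*^{-1}\bm G)_i|>\frac{qw_i}4\Big)\le2\exp\Big(-\frac{(qw_i/4)^2}{4q\alpha w_i+q\alpha w_i/6}\Big)\le2e^{-q/(80\alpha)}=2U^{-10\cdot2^p}.
\]
We put the failure of each test into $\mathcal F$. If the first failure occurs at this level, then $B_j^{(\tau)}-R_j\le\|\bm z\|_1\le6\ell q\le2^ps_0$. Summing over the levels gives
\begin{align*}
\prob(\mathcal F)&\le o(1/T)+\sum_{p\ge0}2\ell U^{-10\cdot2^p}=O(U^{-9}),\\
\E\big[\ind_{\mathcal F}(B_j^{(\tau)}-R_j)^+\big]&\le o(1)+\sum_{p\ge0}2\ell U^{-10\cdot2^p}2^ps_0=O(1).
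\end{align*}
The last test ensures $\bm z\ge\bm0$ and $\|\bm z\|_1\le3\ell q_*\le s_0/2$.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

Assumption~\ref{noise}(a) forces $\bm C_t-\bm c_{i_t}$ to lie in the range of $\bm H$. We write it as $\bm H\bm\zeta_t$. Given $i_t=i$, the two parts of the assumption become
\begin{equation}\label{zeta}
\text{(a)}\ \ \E\,e^{\bm u^\top\bm\zeta_t}\le e^{\mu_i\|\bm u\|^2/2},\qquad\qquad
\text{(b)}\ \ \E\,\bm\zeta_t\bm\zeta_t^\top\succeq\frac{\mu_i}{\kappa}\bm I .
\end{equation}

\begin{proof}
Here $\bm\mu$ and $\bm\Delta$ are indexed by all of $\mathcal K$. Put $\Xi=K(\beta^2\Gamma+hY)$. Then $Y\le\Xi=O(L^2(\Gamma+Y\sqrt\ell))$.

\paragraph{Reduction to $\mathcal G'$.} The solution that uses only knapsack columns is feasible for \eqref{socp}, and its cost is bounded on $\mathcal G$. Every arm consumes one unit of time, so $\hat\mu_k+\hat\Delta_k\ge\hat{\bm y}^\top\hat{\bm a}_k\ge\min_j\hat y_j$ for all $k$. Hence on $\mathcal G$ the minimum in \eqref{socp} is attained, and the $\bm v_k^f$, the $\bm g^f$ and $\bm R$ are bounded.

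By Lemma~\ref{descent}, the conditional mean of $W_{\mathrm{II}}$ is then bounded on $\mathcal G$. Indeed, the descent plays only optimal arms, and after a successful descent all binding capacities, including time, are bounded. So $\mathcal G\setminus\mathcal G'$ contributes $o(1)$ to $\E[W_{\mathrm{II}}]$. The complement of $\mathcal G$ also contributes $o(1)$, because $W_{\mathrm{II}}\le2YT$. From now on we condition on an outcome in $\mathcal G'$.

\paragraph{The cushions.} We claim that
\begin{equation}\label{cushion}
\hat{\bm\mu}^\top\bm g^f\le s_f/8,\qquad\bm\Delta^\top\bm g^f\le10\beta^2\Gamma+1 .
\end{equation}
The first inequality is the constraint of \eqref{socp}. For the second we may assume $\Gamma>0$. Let $(\bm v_k)$ solve \eqref{phi} with $\epsilon=100\beta^2\Gamma/s_f$. Since $\Phi(\epsilon)\le\sqrt{\Gamma\epsilon}$,
\[
\sum_k\mu_k\|\bm v_k\|\le\sqrt{\Gamma/\epsilon}=\frac{\sqrt{s_f}}{10\beta},\qquad
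\sum_k\Delta_k\|\bm v_k\|\le\sqrt{\Gamma\epsilon}=\frac{10\beta\Gamma}{\sqrt{s_f}} .
\]
These vectors are bounded. Changing those of the knapsack columns by $o(1)$ gives $\sum_k\hat{\bm a}_k\bm v_k^\top=\bm H$. The result is feasible for \eqref{socp}, because $1/10<1/8$. So the value of \eqref{socp} is at most $10\beta\Gamma/\sqrt{s_f}+o(1)$. Together with $\hat{\bm\Delta}=\bm\Delta+o(1)$, this proves the claim.

Since $\bm y^\top\hat{\bm a}_k=\mu_k+\Delta_k+o(1)$, we also get $\bm y^\top\bm R=O(s_0+\Xi)$. By Lemma~\ref{descent}, the event $\mathcal F$ contributes $O(U^{-9}(s_0+\Xi)+Y)=O(\Xi)$ to the expected waste. We now condition on a descent outside $\mathcal F$.

\paragraph{One epoch.} The plan $\bm x^0$, and every later plan that passes its test, is bounded and satisfies
\begin{equation}\label{plan}
\bm x^f\ge\bm0,\qquad\hat{\bm\mu}^\top\bm x^f\le s_f/2,\qquad\bm\Delta^\top\bm x^f\le20\beta^2\Gamma+2 .
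\end{equation}
This follows from Lemma~\ref{descent} for $f=0$, and from \eqref{cushion} for $f\ge1$. The time row in Lemma~\ref{round} shows that $\bm n^f$ is bounded. Using all the rows, and $h\le s_f/4$ for $f<K$, we obtain
\begin{equation}\label{rounded}
\sum_i\mu_in_i^f\le\frac{s_f}2+h+o(1)\le s_f,\qquad
\sum_i\Delta_in_i^f\le\bm\Delta^\top\bm x^f+2hY+o(1).
\end{equation}
In particular, the reduced costs paid during the landing total $O(\Xi)$ on every path.

Let $\bm Z$ be the sum of the $\bm\zeta_t$ over epoch $f$. Then $\hat{\bm G}=\bm H\bm Z+o(1)$ and $\bm H^+\hat{\bm G}=\bm Z+o(1)$. So the test can fail only if $|(\bm v_k^f)^\top\bm Z|>\beta\sqrt{s_f}\|\bm v_k^f\|/2$ for some $k$. By \eqref{zeta}(a) and \eqref{rounded}, this has probability at most $2e^{-\beta^2/8}=2U^{-8}$ for each $k$. Hence some test of the landing fails with probability at most $2|\mathcal K|KU^{-8}=O(U^{-6})$. In that case the leftover is worth at most $\bm y^\top\bm R+s_0Y$, which contributes $O(\Xi)$ in expectation.

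\paragraph{The capacity.} Write the capacity at the start of epoch $f$ as $\hat{\bm A}\bm x^f+\bm R^f+\bm\eta^f$, where $f=K$ refers to the end of the landing. Then $\bm\eta^0=\bm0$. Since $\hat{\bm A}\bm x^{f+1}=\hat{\bm A}\bm g^f-\bm H\bm H^+\hat{\bm G}$, we have
\[
\bm\eta^{f+1}-\bm\eta^f=\bm x^f_{\J}+\sum_{i\in[m]}(x_i^f-n_i^f)\hat{\bm a}_i+(h+1)\bm1+(\bm H\bm H^+\hat{\bm G}-\hat{\bm G}),
\]
where $\bm x^f_{\J}$ is the knapsack part of the plan. The sum over arms has entries in $[-h,h]$, and the last term is $o(1)$. Therefore
\[
\bm0\le\bm\eta^{f+1}-\bm\eta^f\le\bm x^f_{\J}+(2h+2)\bm1 .
\]
So an epoch that passes its test ends with non-negative capacity and has no overdraft. If all tests are passed, then $\bm R^K=\bm0$, $s_K<4h$ and \eqref{plan} give
\[
\bm y^\top\bm B^{(\tau)}=\bm y^\top\hat{\bm A}\bm x^K+\bm y^\top\bm\eta^K
\le2h+\sum_{f=0}^K\bm\Delta^\top\bm x^f+K(2h+2)Y+o(1)=O(\Xi).
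\]
Adding the contributions completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{worst}}
\begin{proof}
The complement of $\mathcal G$ contributes $o(1)$. On $\mathcal G$ we apply Lemma~\ref{descent}, which does not use Assumption~\ref{noise}. The event $\mathcal F$ contributes at most $R_j+O(1)$.

Outside $\mathcal F$, the rounded plan has $\|\bm n\|_1\le s_0/2+h\le s_0$. The capacity after it is $\bm R+\hat{\bm C}_*(\bm z-\bm n)-\bm G+o(1)$, where $\bm G$ is the centered consumption. By Hoeffding's inequality, $\|\bm G\|_\infty\le\beta\sqrt{s_0}$ except with probability $2\ell e^{-2\beta^2}=O(1/s_0)$. When this bound holds, the capacity lies between $\bm0$ and $2\bm R$. Otherwise $B_j^{(\tau)}\le R_j+s_0$.

The conditional mean of $B_j^{(\tau)}$ is thus $O(R_j)$. Finally, $\beta\sqrt{s_0}=640\,\ell\log U/\hat\sigma$, $h=O(\sqrt{\ell L})$ and $\sqrt\ell\le\ell/\sigma$. So $R_j=O(L\ell/\sigma)$.
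\end{proof}

\section{Analysis of an Arbitrary Policy}

\subsection{Proof of Proposition \ref{lower}}
\begin{proof}
Define $V_t=\bm y^\top(\bm B^{(t)}+\bm1)$ for $t\le\bar\tau$. This process is non-negative and non-increasing, with steps of size at most $Y$. Put
\[
W=V_{\bar\tau}+\sum_i\Delta_in_i(\bar\tau),\qquad\omega=\Loss_T^\pi+2Y,\qquad\lambda=2^{15}\kappa^2,\qquad s=\lambda\omega/\epsilon .
\]
Lemma~\ref{decomp} gives $0\le\E W\le\omega-Y$. Hence $\omega\ge Y\ge1$ and $s\ge\lambda\omega$. If $s\ge\LP$, then $\omega\ge\epsilon\LP/\lambda$ and we are done. We are also done if $\ell_0=0$. So assume $s<\LP\le V_0$ and $\ell_0\ge1$.

\paragraph{Step 1: restart at value $s$.} Let $\rho$ be the first $t\le\bar\tau$ with $V_t\le s$. If there is none, then $W>s$, which has probability at most $1/2$. Hence there is a history up to time $\rho$ given which the mean of $W$ is at most $2\omega$. We fix this history and condition on it for the rest of the proof. Note that $s-Y\le V_\rho\le s$.

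For an arm $i$, let $N_i=n_i(\bar\tau)-n_i(\rho)$. For a knapsack $j$, let $N_j=B_j^{(\bar\tau)}+1$. All these numbers are non-negative. With $\bm Z=\sum_{\rho<t\le\bar\tau}\bm\zeta_t$, conservation of resources reads
\begin{equation}\label{conserve}
\sum_{k\in\mathcal K}N_k\bm a_k+\bm H\bm Z=\bm B^{(\rho)}+\bm1 .
\end{equation}
The right side is deterministic. Let $Q=\sum_k\mu_kN_k$ and $W'=\sum_k\Delta_kN_k\le W$. Multiplying \eqref{conserve} by $\bm y^\top$ and taking means gives $\E Q+\E W'=V_\rho$. Thus $\E Q\ge s-3\omega$.

\paragraph{Step 2: truncate the noise.} The variable $\bm y^\top\bm C_t/Y$ lies in $[0,1]$ and has conditional mean at least $\mu_{i_t}/Y$. Also, $e^{-x}\le1-0.6x$ on $[0,1]$. Hence
\[
\exp\Big(\frac1Y\sum_{\rho<u\le t}\big(0.6\mu_{i_u}-\bm y^\top\bm C_u\big)\Big)
\]
is a supermartingale. Since $\sum_{\rho<u\le\bar\tau}\bm y^\top\bm C_u\le V_\rho\le s$, we obtain $\prob(Q>x)\le e^{(s-0.6x)/Y}$. In particular,
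\[
\prob(Q>2s)\le e^{-s/(5Y)}\le5/\lambda,\qquad\E(Q-2s)^+\le2Y .
\]

Call a play $t\in(\rho,\bar\tau]$ \emph{early} if $\sum_{\rho<u\le t}\mu_{i_u}\le2s$. This is decided before the outcome of the play is seen. Let $Q'$ and $\bm Z'$ be the sums of $\mu_{i_t}$ and $\bm\zeta_t$ over the early plays. Then $\min\{Q,2s\}-1\le Q'\le2s$, so $\E Q'\ge s-6\omega\ge s/2$. By \eqref{zeta} and optional stopping,
\begin{equation}\label{moments}
\E\bm Z'=\bm0,\qquad\E\,e^{\bm u^\top\bm Z'}\le e^{s\|\bm u\|^2},\qquad\E\,\bm Z'\bm Z'^\top\succeq\frac{s}{2\kappa}\bm I .
\end{equation}

\paragraph{Step 3: a good event keeps the variance.} Let $\mathcal A=\{Q\le2s,\ W'\le\lambda\omega\}$. On $\mathcal A$ we have $\bm Z=\bm Z'$. By Step 2 and Markov's inequality, $\theta\coloneqq\prob(\mathcal A^c)\le7/\lambda\le(64\kappa)^{-2}$. Define
\[
\bm X=\ind_{\mathcal A}\big(\bm Z'-\E[\bm Z'\mid\mathcal A]\big),\qquad\bm M=\E\,\bm X\bm X^\top .
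\]
Fix a unit vector $\bm u$, and let $\xi=\bm u^\top\bm Z'$. By \eqref{moments}, $\prob(|\xi|>x)\le2e^{-x^2/(4s)}$, so $\E\xi^4\le64s^2$. Cauchy--Schwarz gives $\E[\ind_{\mathcal A^c}\xi^2]\le8s\sqrt\theta$. Since $\E\xi=0$, it also gives $(\E[\ind_{\mathcal A}\xi])^2\le\theta\,\E[\ind_{\mathcal A^c}\xi^2]$. Therefore
\[
\bm u^\top\bm M\bm u=\E\xi^2-\E[\ind_{\mathcal A^c}\xi^2]-\frac{(\E[\ind_{\mathcal A}\xi])^2}{1-\theta}\ge\frac s{2\kappa}-16s\sqrt\theta\ge\frac s{4\kappa}.
\]

\paragraph{Step 4: extract a solution of \eqref{phi}.} Multiply \eqref{conserve} on the right by $\bm X^\top$ and take means. We have $\E\bm X=\bm0$ and $\E\,\bm Z\bm X^\top=\bm M$. With $\bm u_k=\E[N_k\bm X]$, this gives
\[
\sum_k\bm a_k\bm u_k^\top=-\bm H\bm M .
\]
So the vectors $\bm v_k=-\bm M^{-1}\bm u_k$ are feasible for \eqref{phi}, and $\|\bm v_k\|\le4\kappa\|\bm u_k\|/s$.

It remains to bound their cost. Let $\gamma_k=\epsilon\mu_k+\Delta_k$, and choose unit vectors $\bar{\bm u}_k$ with $\bar{\bm u}_k^\top\bm u_k=\|\bm u_k\|$. On $\mathcal A$ we have $\sum_k\gamma_kN_k=\epsilon Q+W'\le3\lambda\omega$, and outside $\mathcal A$ we have $\bm X=\bm0$. Because $N_k\ge0$,
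\begin{align*}
\sum_k\gamma_k\|\bm u_k\|=\E\sum_k\gamma_kN_k\,\bar{\bm u}_k^\top\bm X
&\le3\lambda\omega\,\E\max_k|\bar{\bm u}_k^\top\bm X|\\
&\le6\lambda\omega\,\E\max_k|\bar{\bm u}_k^\top\bm Z'|
\ \le\ 12\lambda\omega\sqrt{s\log(2|\mathcal K|)} .
\end{align*}
The second inequality follows from the triangle and Jensen inequalities. The third is the maximal inequality for sub-Gaussian variables, applied with \eqref{moments}. Hence $\Phi(\epsilon)\le48\kappa\lambda\omega\sqrt{\log(2|\mathcal K|)/s}$. Substituting $s=\lambda\omega/\epsilon$ yields
\[
\frac{\Phi(\epsilon)^2}\epsilon\le48^2\kappa^2\lambda\,\omega\log(2|\mathcal K|)\le2^{27}\kappa^4\,\omega\log(2m+2d).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{main}}
\begin{proof}
For the lower bound, note that $\LP\ge y_1T\to\infty$. Let $T\to\infty$ in Proposition~\ref{lower}, and then take the supremum over $\epsilon\le1$, using Lemma~\ref{props}. For the upper bound, apply Proposition~\ref{upper} and Lemma~\ref{decomp} to Algorithm~\ref{alg} with known distributions.
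\end{proof}

\section{Proof of Proposition \ref{examples}}
\begin{proof}
Let $d'=d-1$ and $\bm E=(\bm e_2,\dots,\bm e_d)$, so that $\bm H=\bm E/\sqrt2$. Let $\bm\Pi$ be an orthogonal projection on $\R^d$ with $\bm\Pi\bm e_1=\bm0$ and $\|\bm\Pi\bm c_i\|\le\varrho$ for all $i$. Every non-null arm has $\mu_i\ge1/2$, so $\bm\Lambda=\bm E^\top\bm\Pi/(2d')$ satisfies the constraints in \eqref{dual} with $\epsilon=\varrho/d'$. Since $\mathrm{tr}(\bm\Lambda\bm H)=\mathrm{rank}(\bm\Pi)/(2\sqrt2d')$, we get
\begin{equation}\label{cert}
\Gamma\ge\frac{\mathrm{rank}(\bm\Pi)^2}{8d'\varrho}.
\end{equation}
The choice $\bm\Pi=\bm E\bm E^\top$ and $\varrho=\sqrt{d'}$ gives $\Gamma\ge\sqrt{d'}/8$.

\paragraph{Part (a).} For $i,j\ge2$, let $c_{j1}=1/4$ and $c_{ji}=1/2+\sigma\ind\{i=j\}$. On the subspace $\mathcal U=\{\bm z:z_1=0,\ \bm1^\top\bm z=0\}$, the matrix $\bm C_*$ acts as multiplication by $\sigma$. The orthogonal complement is also invariant. In its orthonormal basis $\bm e_1$, $\bm E\bm1/\sqrt{d'}$, the matrix $\bm C_*$ acts as
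\[
\begin{pmatrix}1&\sqrt{d'}\\ \sqrt{d'}/4&d'/2+\sigma\end{pmatrix}.
\]
For $d'\ge2$, this block has determinant at least $d'/4$ and Frobenius norm at most $5d'/4$. Its least singular value is thus at least $1/5$, and so $\sigma_{\min}(\bm C_*)=\sigma$. Apply \eqref{cert} to the projection onto $\mathcal U$, with rank $d'-1\ge d'/2$ and $\varrho=\sigma$. This gives $\Gamma\ge d'/(32\sigma)$, and Proposition~\ref{main} gives the bound on the gap.

\paragraph{Part (b).} Let $\bm X$ be the $d\times d$ matrix with first row $\bm1^\top$ and entries $X_{ji}=4c_{ji}-2$ for $j\ge2$. Then $\bm X=\bm M\bm C_*$, where $\bm M$ keeps row $1$ and replaces row $j\ge2$ by four times row $j$ minus twice row $1$. We have $\bm M\bm E=4\bm E$ and $\|\bm M\|=O(\sqrt d)$. Multiplying the columns of $\bm X$ by independent random signs preserves its singular values and produces a matrix of independent signs.

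We use Theorem 1.1 of \citet{rv}. For a $d\times(d-p+1)$ matrix of independent signs and any $u>0$, the least singular value is at most $u(\sqrt d-\sqrt{d-p})$ with probability at most $(c_3u)^p+e^{-c_4d}$, where $c_3,c_4>0$ are absolute constants.

By the min-max principle, the $p$-th smallest singular value of $\bm X$ is at least the least singular value of its first $d-p+1$ columns. Take $u$ to be a small constant and apply a union bound over $p$. With probability at least $0.99$, the $p$-th smallest singular value of $\bm X$ is at least $up/(2\sqrt d)$ for all $p$.

On this event, $\bm C_*^{-1}\bm H=2\sqrt2\,\bm X^{-1}\bm E$, so $\max_pp\phi_p=O(\sqrt d)$. Since $\|\bm F'\|=O(1/d)$, Lemma~\ref{props} gives $\Gamma=O(\sqrt d)$. Also, $1/\sigma\le\|\bm X^{-1}\|\|\bm M\|=O(d)$, so $L=O(\log d)$. Proposition~\ref{main} now gives both bounds on the gap.

\paragraph{Part (c).} Here $\Gamma$, $L$, $Y$ and $\ell$ are absolute constants, which gives the first claim. For the second, let $\bar b_t=B_2^{(t)}/(T-t)$, so that $\bar b_0=1/4+\chi/2$. When $\bar b_{t-1}\in[1/4,3/4]$, re-solving gives a mean consumption of $\bar b_{t-1}$. When $0<\bar b_{t-1}<1/4$, it plays arm $1$. Extend the process to time $T$ by playing arm $1$ whenever $\bar b_{t-1}\le0$.

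We have $\bar b_t=\bar b_{t-1}-(C_{2,t}-\bar b_{t-1})/(T-t)$. As long as the earlier values are at most $3/4$, it follows that
\[
\bar b_t\le\bar b_0+M_t,\qquad M_t=-\sum_{u\le t}\frac{C_{2,u}-\E[C_{2,u}\mid\mathcal H_{u-1}]}{T-u},
\]
where $\mathcal H_{u-1}$ is the history before period $u$.

Let $s=\lceil\chi^{-2}\rceil$. The martingale $M$ has variance at most $1/(2s)$ at time $T-s$. By Kolmogorov's inequality, with probability at least $1/2$ it stays below $s^{-1/2}\le\chi$ until then. On this event, induction shows that $\bar b_t\le1/4+3\chi/2\le3/4$ for all $t\le T-s$. In particular, $B_2^{(T-s)}\le s/4+2\sqrt s$.

The consumption of the next $s-\lceil\sqrt s\rceil$ plays stochastically dominates a binomial variable with that many trials and success probability $1/4$. By the central limit theorem, for small $\chi$ it exceeds $s/4+2\sqrt s$ with probability bounded below by an absolute constant. In that case $T-\tau\ge\sqrt s\ge1/\chi$. By Lemma~\ref{decomp}, $\Loss_T^\pi\ge\frac12\E[T-\tau]-1=\Omega(1/\chi)$.
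\end{proof}

\end{document}
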